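\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\A}{\mathbb{A}}

\begin{document}
\title[Global minimality of azimuthal shear]{Global minimality of azimuthal shear among plane and spatial deformations of a non-convex elastic tube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Voisei and Z\u{a}linescu, correcting a theorem of Gao and Ogden, identified the minimizer of a nonconvex elastic energy among the azimuthal shears of an incompressible tube. We remove the symmetry assumption on the competitors. For every load and every isotropic stored energy of superlinear growth, convex or not, the optimal shear is the unique minimizer among plane incompressible deformations. It is also the unique minimizer among three-dimensional ones when the energy depends on the first invariant and its nonconvexity is confined to shears smaller than one. The latter class contains the Gao--Ogden energies with $\alpha\le 1/2$, and the result covers the loads at which two phases coexist.
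\end{abstract}
\maketitle

\section{Introduction}

An incompressible elastic tube, fixed along its inner wall and twisted along its outer wall, has equilibria in which every coaxial cylinder rotates rigidly. These are the azimuthal shears. They have long served as a test problem for nonconvex stored energies (see \cite{Ab,FM}). Gao and Ogden \cite{GO} computed them for a quartic energy and stated extremality criteria, which were corrected by Voisei and Z\u{a}linescu \cite[Prop.~4]{VZ}. In both papers an azimuthal shear is compared only with other azimuthal shears. The problem is then one-dimensional, and its solution does not tell whether the tube can lower its energy by losing its symmetry.

Here we show that it cannot (Theorem \ref{main}). In plane strain this holds for all loads, with no convexity assumption, even if the outer boundary is free to change its shape. In three dimensions it holds for all loads and all tube sizes under condition (H) below. For the energy of \cite{GO,VZ} we also decide the local extremality of the other two equilibria when the perturbations are not symmetric (Proposition \ref{GOprop}).

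Section 2 proves an inequality for matrices of determinant one. Section 3 integrates it and obtains the main theorem. Section 4 specializes to the setting of \cite{VZ} and compares our results with earlier work. Section 5 collects the conclusions.

\section{An elementary inequality}

In the whole paper $W:[0,\infty)\to(-\infty,\infty]$ is lower semicontinuous, is not identically $\infty$, and satisfies $W(\gamma)/\gamma\to\infty$ as $\gamma\to\infty$. For $s>0$ put
\begin{equation}\label{conj}
W^*(s):=\max_{\gamma\ge0}\,\bigl(s\gamma-W(\gamma)\bigr),
\end{equation}
and let $\overline\gamma(s)$ be the largest maximizer. The function $W^*$ is finite, convex and nondecreasing, and every maximizer is a subgradient of $W^*$ at $s$. Hence $\overline\gamma$ is nondecreasing, and the maximizer is unique for all but countably many $s$.

Given $s_1,s_2>0$, we write
\[
\overline s:=\tfrac12(s_1+s_2),\qquad T(\gamma):=W(\gamma)+\tfrac12W^*(s_1)+\tfrac12W^*(s_2).
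\]
By \eqref{conj},
\begin{equation}\label{young}
\sqrt{s_1s_2}\,\gamma\le\overline s\gamma\le T(\gamma)\quad\forall\gamma\ge0.
\end{equation}
This suffices for plane strain. For the spatial problem we define $\Psi$ by $\Psi(\gamma^2)=W(\gamma)$ and use the following condition.

\medskip
\noindent(H) \emph{$\Psi$ is finite at $1$ and convex on $[1,\infty)$, and there is $s_*>0$ such that $\Psi(t)\ge\Psi(1)+\frac12s_*(t-1)$ for all $t\ge0$.}
\medskip

On $[0,1)$ this is only a lower bound, so $W$ may have any number of wells there.

\begin{lemma}\label{xi}
Assume \emph{(H)}. There is a nondecreasing function $\xi:(0,\infty)\to[1,\infty)$, equal to $1$ on $(0,s_*]$, with the following properties.

\emph{(i)} $W$ is finite on $[1,\xi(s)]$, and
\begin{equation}\label{par}
W(\gamma)\ge W(g)+\frac{s}{2\xi(s)}(\gamma^2-g^2)
\end{equation}
holds for $g=\xi(s)$ whenever $s\ge s_*$ or $\gamma\ge1$. It also holds when $s>s_*$ and $\max\{1,\gamma\}\le g\le\xi(s)$.

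\emph{(ii)} The function $\kappa(s):=\xi(s)/(1+\xi(s)^2)$ is nonincreasing, and $B(s):=s\kappa(s)$ satisfies $0\le B(s')-B(s)\le\frac12(s'-s)$ for $s\le s'$.
\end{lemma}

\begin{proof}
Replace $\Psi$ on $[0,1]$ by the affine function in (H). This gives a lower semicontinuous convex function $\widetilde\Psi\le\Psi$. For $s\ge s_*$ the function $\widetilde\Psi(t)-s\sqrt t$ is strictly convex, tends to $\infty$ at $\infty$, and is nonincreasing on $[0,1]$. Let $\xi(s)^2\ge1$ be its minimum point. It is characterized by
\[
s/(2\xi(s))\in\partial\widetilde\Psi(\xi(s)^2),
\]
so $\xi(s_*)=1$. The subgradient inequality gives \eqref{par} for $g=\xi(s)$ and $s\ge s_*$, while (H) gives it for $s<s_*$ and $\gamma\ge1$. The last assertion of (i) holds because the slopes of $\widetilde\Psi$ on $[0,\xi(s)^2]$ are at most $s/(2\xi(s))$.

Comparing the minimum problems for two values of $s$ shows that $\xi$ is nondecreasing. So is $s/\xi(s)$, by the monotonicity of $\partial\widetilde\Psi$. Thus $B=(s/\xi)\cdot\xi^2/(1+\xi^2)$ is nondecreasing, while $\kappa$ is nonincreasing and at most $\frac12$. This proves (ii).
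\end{proof}

For a real $3\times3$ matrix $F$ with $\det F=1$ and Frobenius norm $|F|$, set
\begin{gather*}
\gamma(F):=\sqrt{|F|^2-3},\qquad J(F):=F_{11}F_{22}-F_{12}F_{21},\\
\delta(F):=|F_{11}-F_{22}+i(F_{12}+F_{21})|.
\end{gather*}
In plane strain $\delta=\gamma$. In general $\delta$ can exceed $\gamma$, and the next result supplies the correction to \eqref{young}. The coefficient of $F_{33}-1$ depends only on $s_1$ and that of $J-1$ only on $s_2$. This is what will make both terms integrate to zero.

\begin{theorem}\label{ineq}
Assume \emph{(H)}. For $s_1,s_2>0$ and $\det F=1$,
\begin{equation}\label{key}
\sqrt{s_1s_2}\,\delta(F)+B(s_1)(F_{33}-1)+B(s_2)(J(F)-1)\le T(\gamma(F)).
\end{equation}
If equality holds and $s_1\ne s_2$, then $\delta(F)=0$.
\end{theorem}

\begin{proof}
Write $\gamma=\gamma(F)$, and let $\xi_i,\kappa_i,B_i$ be the values of $\xi,\kappa,B$ at $s_i$. We may assume $W(\gamma)<\infty$.

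\emph{Reduction to diagonal matrices.} Multiplying $F$ on the left by a rotation about the third axis does not change \eqref{key}, so we may assume $\delta(F)=F_{11}-F_{22}$. Write $F=PDQ$ with $P,Q\in SO(3)$ and $D$ diagonal. Then $\operatorname{cof}F=PD^{-1}Q$, and with $S_{ij}:=P_{ij}Q_{ji}$ we have
\[
F_{ii}=\sum_jS_{ij}D_{jj},\qquad J(F)=\sum_jS_{3j}D_{jj}^{-1}.
\]
By a theorem of Mielke \cite[Prop.~3.4]{Mi}, the entrywise product of two matrices in $SO(3)$ is a convex combination of signed permutation matrices having an even number of entries $-1$. (It is applied in the same way in \cite[Lemma 3.4]{WP}.) Hence the left side of \eqref{key} is at most a convex combination of numbers
\[
L:=\sqrt{s_1s_2}\,x+B_1(\lambda-1)+B_2(\lambda^{-1}-1),\qquad x:=|\lambda_1-\lambda_2|,
\]
where $\lambda_1,\lambda_2,\lambda$ are real, $\lambda_1\lambda_2\lambda=1$, and
\[
\gamma^2=\lambda_1^2+\lambda_2^2+\lambda^2-3=x^2+\lambda^2+2\lambda^{-1}-3.
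\]
Moreover, $F_{33}$ is the same convex combination of the numbers $\lambda$.

We show that $L\le T(\gamma)$, and that for $s_1\ne s_2$ equality requires $\lambda=1$ and $\gamma=0$. This proves the theorem, since $\gamma=0$ and $F_{33}=1$ make $F$ a rotation about the third axis. For $\lambda=1$ both claims follow from \eqref{young}.

For positive $\lambda\ne1$ put $q:=(\lambda-1)^2/\lambda>0$, so that $\gamma^2=x^2+(2+\lambda)q$.

\emph{Case 1: $\lambda>1$, or $0<\lambda<1$ and $s_1\ge s_2$.} Let $e:=\sqrt{x^2+(\lambda-1)^2}$, so that $2q=\gamma^2-e^2$. We have $L\le\overline se+B(\overline s)q$. Indeed, for $s_1\ge s_2$ this follows from
\[
L=\sqrt{s_1s_2}\,x+(B_1-B_2)(\lambda-1)+B_2q,
\]
the Cauchy--Schwarz inequality and Lemma \ref{xi}(ii). For $s_1<s_2$ and $\lambda>1$ it follows from $B_1\le B(\overline s)\le B_2$. Let $\xi=\xi(\overline s)$ and $g:=\min\{\gamma,\xi\}$. Since $B(\overline s)<\overline s/\xi$ and $e\le\gamma$, relations \eqref{young} and \eqref{par} give
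\[
L<\overline s\Bigl(e+\frac{\gamma^2-e^2}{2\xi}\Bigr)\le\overline s\Bigl(g+\frac{\gamma^2-g^2}{2\xi}\Bigr)\le T(\gamma).
\]

In the remaining cases we find $a_1>0$ and $a_2$ such that
\begin{equation}\label{aa}
2(T(\gamma)-L)\ge s_1a_1+s_2a_2-2\sqrt{s_1s_2}\,x.
\end{equation}
Then $a_1a_2>x^2$ implies $L<T(\gamma)$.

\emph{Case 2: $0<\lambda<1$ and $s_1<s_2$.} Put $g:=\min\{\gamma,\xi_2\}>0$ and $\omega:=1/(1+\xi_2^2)$. By \eqref{young} and \eqref{par}, $2T(\gamma)\ge s_1g+s_2\gamma^2/g$. As $\kappa_1\ge\kappa_2$, \eqref{aa} holds with
\[
a_1=g+2\kappa_2(1-\lambda),\qquad a_2=\gamma^2/g-2\kappa_2(1-\lambda)/\lambda.
\]
Using $\gamma^2/g\ge g$, $\kappa_2g\le1-\omega$ and $\kappa_2^2=\omega(1-\omega)$, we get
\[
a_1a_2\ge\gamma^2-(2\kappa_2g+4\kappa_2^2)q\ge x^2+(\lambda-2\omega+4\omega^2)q.
\]
This settles the case $\lambda>2\omega-4\omega^2$. Otherwise $\lambda<2\omega/(1+2\omega)=2/(\xi_2^2+3)$. Then $\gamma^2>2/\lambda-3>\xi_2^2$, so $g=\xi_2<a_1$. Also $2\omega/\lambda>1+2\omega>1+\lambda$, whence
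\[
\xi_2a_2=x^2+(1-\lambda)(2\omega/\lambda-1-\lambda)>x^2.
\]
Again $a_1a_2>x^2$.

From now on $\lambda=-t<0$ and $d:=1+t$. Then $L=\sqrt{s_1s_2}\,x-dB_1-dB_2/t$. Since $\lambda_1\lambda_2=-1/t$,
\begin{gather}
x^2\ge4/t,\qquad \gamma^2\ge t^2+2/t-3=(1-t)^2(1+2/t),\label{neg1}\\
x^2-\gamma^2=(2-t)d^2/t=2d/t+1-t^2.\label{neg2}
\end{gather}
If $t\ge2$, then $x\le\gamma$ and $L<T(\gamma)$ by \eqref{young}. So let $0<t<2$. For $g\ge0$ put
\[
\Lambda(g):=\bigl(W(g)+W^*(s_1)\bigr)/s_1+2d\kappa_1 .
\]
From \eqref{conj} and \eqref{par} we obtain
\begin{align}
\Lambda(g)&\ge g+2d\kappa_1,\label{L1}\\
\Lambda(g)&\ge\frac{g^2+\xi_1^2}{2\xi_1}+2d\kappa_1\quad\text{if }s_1\ge s_*.\label{L2}
\end{align}

\emph{Case 3: $s_2\le s_*$ and $\gamma\le1$.} Here $\kappa_2=\frac12$, and \eqref{aa} holds with $a_1=\Lambda(\gamma)$ and $a_2=\gamma+d/t$.

If $s_1\le s_*$, then $a_1\ge\gamma+d$, and so $a_1a_2\ge x^2+(\gamma-1+t)d^2/t$. By \eqref{neg1} this exceeds $x^2$ unless $t=1$ and $\gamma=0$. In that event $L=2\sqrt{s_1s_2}-s_1-s_2\le0\le T(0)$, with $L<0$ for $s_1\ne s_2$.

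If $s_1>s_*$, then \eqref{L2} yields
\[
a_1\ge\frac1{2\kappa_1}+2d\kappa_1-\frac{1-\gamma^2}{2\xi_1}\ge2\sqrt d-\frac{1-\gamma^2}2>(2-t)d.
\]
The last inequality is clear for $t\ge1$, where $(2-t)d\le2$. For $t<1$ use \eqref{neg1}, $2\sqrt d\ge2+\frac45t$ and $1/t\ge2\sqrt2-2t$. They bound the difference of its two sides from below by
\[
\tfrac32t^2-\tfrac{11}5t+2\sqrt2-2\ge2\sqrt2-2-\tfrac{121}{150}>0.
\]
Since also $a_1\ge\gamma$, we get $a_1a_2>\gamma^2+(2-t)d^2/t=x^2$.

\emph{Case 4: $s_2>s_*$ or $\gamma>1$.} Note that $x>\max\{1,\gamma\}$. Put
\[
g:=\min\{x,\xi_2\}\ge1,\quad\omega:=\frac1{1+g^2},\quad p:=d\omega,\quad\vartheta:=\frac{(2p/t+1-t^2)_+}{x^2}.
\]
Inequality \eqref{par} applies to this $g$ with $s=s_2$. Hence \eqref{aa} holds with $a_1=\Lambda(g)$ and, by \eqref{neg2},
\begin{align*}
a_2&=g+\frac{\gamma^2-g^2}{\xi_2}+\frac{2d\kappa_2}t\\
&=\frac{x^2}g-\frac1{\xi_2}\Bigl(\frac{2d}{t(1+\xi_2^2)}+1-t^2\Bigr)\ge\frac{x^2}g(1-\vartheta).
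\end{align*}
Next, $a_1\ge g\sqrt{1+4p}$. If $\xi_1\le g$, this follows from \eqref{L1}, because $\kappa_1\ge g\omega$. If $\xi_1>g$, then $s_1>s_*$ and $\kappa_1\xi_1\ge g^2\omega$, so \eqref{L2} gives $a_1\ge\sqrt{g^2+4d\kappa_1\xi_1}\ge g\sqrt{1+4p}$. It therefore remains to prove
\begin{equation}\label{chi}
\vartheta<\chi(p):=1-(1+4p)^{-1/2}.
\end{equation}

By \eqref{neg1}, $\vartheta\le p/2+\varepsilon$, where
\[
\varepsilon:=(1-t^2)_+/x^2\le\tfrac14t(1-t^2)_+\le1/(6\sqrt3)<0.097.
\]
Also $\varepsilon\le p$. Indeed, for $t\le\omega$ we have $\varepsilon\le t/4\le p$, and for $\omega<t<1$ we have $\varepsilon\le(1-t^2)/g^2=p(1-t)/(1-\omega)\le p$. Finally, $\omega\le\frac12$ gives
\[
\vartheta\le\tfrac14(1+2t-t^3)_+\le\tfrac14\bigl(1+\tfrac43\sqrt{2/3}\bigr)<0.523.
\]
Thus $\vartheta\le\min\{\frac32p,\ \frac12p+0.097,\ 0.523\}$. The function $\chi$ is concave and increasing, with $\chi(0)=0$. Moreover $\chi(0.1)>0.15$ and $\chi(0.85)>0.523$, because $1.4\cdot0.85^2>1$ and $4.4\cdot0.477^2>1$. So $\chi$ exceeds the three bounds on $(0,0.1]$, $[0.1,0.85]$ and $[0.85,\infty)$, respectively. This proves \eqref{chi}.
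\end{proof}

\section{Application to the twisted tube}

Fix $0<a<b$, a length $\ell>0$ and a shear stress $\tau_\theta>0$. Put
\[
\A:=\{z\in\mathbb C\mid a<|z|<b\},\quad\Omega:=\A\times(0,\ell),\quad c:=b^2\tau_\theta,\quad\sigma(r):=c/r^2.
\]
We write $z=re^{i\theta}$ and denote the axial coordinate by $x_3$. A map is called \emph{incompressible} if its Jacobian determinant is $1$ a.e.\ and it is injective outside a null set.

The class $\mathcal A_2$ of plane deformations consists of the incompressible maps $u\in C(\overline\A;\mathbb C)\cap W^{1,2}$ with $|u|\ge a$ on $\A$ and $u=z$ for $r=a$. The body is thus bonded to a rigid core, and its outer boundary is unconstrained.

The class $\mathcal A_3$ of spatial deformations consists of the incompressible maps $y=(u,w)\in C(\overline\Omega;\overline\Omega)\cap W^{1,2}$ with
\[
u=z\ \text{ for }r=a,\qquad|u|=b\ \text{ for }r=b,\qquad w=x_3\ \text{ for }x_3\in\{0,\ell\}.
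\]
Here the outer wall may slide on its cylinder and the ends may slide in their planes.

In both cases $u/z$ does not vanish and equals $1$ for $r=a$. Hence $u=ze^{h+i\phi}$ for unique real continuous functions $h,\phi\in W^{1,2}$ vanishing for $r=a$. The load does work on the angle $\phi$, and the total energies are
\begin{align*}
\mathcal E_2(u)&:=\int_\A W\bigl(\sqrt{|\nabla u|^2-2}\bigr)-c\int_0^{2\pi}\phi(be^{i\theta})\,d\theta,\\
\mathcal E_3(y)&:=\int_\Omega W\bigl(\sqrt{|\nabla y|^2-3}\bigr)-c\int_0^\ell\!\int_0^{2\pi}\phi(be^{i\theta},x_3)\,d\theta\,dx_3 .
\end{align*}
A $2\times2$ matrix of determinant one has singular values determined by its norm. So every objective isotropic stored energy has the above form in incompressible plane strain.

An azimuthal shear $u=ze^{ig(r)}$, with $g(a)=0$, has energy
\begin{equation}\label{shear}
\mathcal E_2(u)=2\pi\int_a^b\bigl[W(r|g'|)-\sigma rg'\bigr]r\,dr.
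\end{equation}
Minimizing the integrand leads to the Lipschitz maps
\[
\overline u:=ze^{i\overline g(r)},\qquad\overline y:=(\overline u,x_3),\qquad\text{where}\quad\overline g(r):=\int_a^r\overline\gamma(\sigma(\rho))\,\frac{d\rho}\rho .
\]

The next identities are free Lagrangians in the sense of Iwaniec and Onninen (see \cite{IMO}). They do not use incompressibility, so they apply to almost every cross-section $u(\cdot,x_3)$ of a map in $\mathcal A_3$.

\begin{lemma}\label{null}
Let $u=ze^{h+i\phi}$, where $h,\phi\in C(\overline\A)\cap W^{1,2}$ are real and vanish for $r=a$. Then
\begin{equation}\label{n1}
\int_0^{2\pi}\phi(be^{i\theta})\,d\theta=\int_\A\operatorname{Im}\frac{2u_{\bar z}}{zu}.
\end{equation}
If also $h=0$ for $r=b$, then for every continuous $k:(0,\infty)\to\mathbb R$,
\begin{equation}\label{n2}
\int_\A k(|u|)\det\nabla u=\int_\A k(r).
\end{equation}
\end{lemma}

\begin{proof}
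We have $2u_{\bar z}/(zu)=r^{-1}(\partial_r+ir^{-1}\partial_\theta)(h+i\phi)$. Its imaginary part is $\phi_r/r+h_\theta/r^2$, and integration gives \eqref{n1}.

Let $K'(\rho)=\rho k(\rho)$. The left side of \eqref{n2} equals $\int_\A dK(|u|)\wedge(d\theta+d\phi)$. The form $d\theta+d\phi$ is closed and square integrable, and $K(|u|)-K(r)\in W_0^{1,2}$. So we may replace $K(|u|)$ by $K(r)$, which gives $\int_\A k(r)(1+\phi_\theta)=\int_\A k(r)$.
\end{proof}

\begin{theorem}\label{main}
Let $0<a<b$, $\ell>0$ and $\tau_\theta>0$ be arbitrary.

\emph{(a)} The shear $\overline u$ is the unique minimizer of $\mathcal E_2$ on $\mathcal A_2$, and
\[
\mathcal E_2(\overline u)=-2\pi\int_a^bW^*(\sigma(r))\,r\,dr.
\]

\emph{(b)} If \emph{(H)} holds, then $\overline y$ is the unique minimizer of $\mathcal E_3$ on $\mathcal A_3$, and $\mathcal E_3(\overline y)=\ell\,\mathcal E_2(\overline u)$.
\end{theorem}

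\begin{proof}
The two values follow from \eqref{shear}. For a competitor we apply Section 2 at each point, with
\[
s_1:=\sigma(r),\qquad s_2:=\sigma(|u|),\qquad\text{so that}\quad\sqrt{s_1s_2}=c/|zu|.
\]
The area formula holds for a Sobolev map after a null set is removed from its domain. Hence an incompressible map carries Lebesgue measure to Lebesgue measure on a subset of its range.

(a) Let $u\in\mathcal A_2$ and $\gamma:=\sqrt{|\nabla u|^2-2}$. Since $|\nabla u|^2-2\det\nabla u=4|u_{\bar z}|^2$, we have $\gamma=2|u_{\bar z}|$. By \eqref{young},
\begin{equation}\label{chain}
c\operatorname{Im}\frac{2u_{\bar z}}{zu}\le\sqrt{s_1s_2}\,\gamma\le\overline s\gamma\le W(\gamma)+\tfrac12W^*(s_1)+\tfrac12W^*(s_2).
\end{equation}
The function $k:=W^*\circ\sigma$ is nonincreasing and $|u|\ge a$, so
\[
\int_\A\bigl(k(|u|)-k(b)\bigr)\le\int_{\{r\ge a\}}\bigl(k(r)-k(b)\bigr)_+=\int_\A\bigl(k(r)-k(b)\bigr).
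\]
That is, $\int_\A W^*(s_2)\le\int_\A W^*(s_1)$. Integrating \eqref{chain} and using \eqref{n1}, we get $\mathcal E_2(u)\ge\mathcal E_2(\overline u)$.

If $u$ is a minimizer, the three inequalities in \eqref{chain} are equalities a.e. They give, in turn,
\[
\frac{2u_{\bar z}}{zu}=\frac{i\gamma}{r|u|},\qquad\gamma\,(|u|-r)=0,\qquad\gamma=\overline\gamma(\sigma(r))\quad\text{a.e.}
\]
Thus $2u_{\bar z}/(zu)=i\overline\gamma(\sigma(r))/r^2$, and $\overline u$ satisfies the same equation. By Weyl's lemma $h+i(\phi-\overline g)$ is holomorphic in $\A$. It is continuous up to the inner circle and vanishes there, so it is zero by reflection. Hence $u=\overline u$.

(b) Let $y=(u,w)\in\mathcal A_3$ and $F:=\nabla y$. Then $\delta(F)=2|u_{\bar z}|$, $F_{33}=\partial_3w$, and $J(F)$ is the Jacobian of $u(\cdot,x_3)$. As $y$ takes its values in $\overline\Omega$, it preserves Lebesgue measure on $\Omega$. In particular
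\begin{equation}\label{equi}
\int_\Omega k(|u|)=\int_\Omega k(r)\quad\text{for every continuous }k.
\end{equation}
The end conditions give $\int_\Omega B(s_1)(F_{33}-1)=0$. Relation \eqref{n2} on the cross-sections and \eqref{equi}, both with $k=B\circ\sigma$, give $\int_\Omega B(s_2)(J(F)-1)=0$. By \eqref{n1}, the work of the load is at most $\int_\Omega\sqrt{s_1s_2}\,\delta(F)$. Integrating \eqref{key} and using \eqref{equi} once more, we obtain
\[
\mathcal E_3(y)\ge-\tfrac12\int_\Omega\bigl(W^*(s_1)+W^*(s_2)\bigr)=-\int_\Omega W^*(\sigma(r))=\mathcal E_3(\overline y).
\]

Let $y$ be a minimizer. Then \eqref{key} is an equality a.e., so $u_{\bar z}=0$ a.e.\ on $\{h\ne0\}$. For almost every $x_3$, the function $h(\cdot,x_3)$ is therefore harmonic on the open set where it is nonzero. It vanishes on $\partial\A$, so this set is empty by the maximum principle. By continuity, $h\equiv0$. In the cylindrical frames at a point and at its image we now have
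\[
F=\begin{pmatrix}1&0&0\\ r\phi_r&1+\phi_\theta&r\partial_3\phi\\ w_r&w_\theta/r&\partial_3w\end{pmatrix}.
\]
The lower right $2\times2$ block $G$ has determinant $1$. So $|G|^2\ge2$, with equality only for rotations. Moreover, $\gamma=\gamma(F)$ satisfies $\gamma^2=(r\phi_r)^2+w_r^2+|G|^2-2$. Hence both brackets in
\[
0=\mathcal E_3(y)-\mathcal E_3(\overline y)=\int_\Omega\Bigl(\bigl[W(\gamma)+W^*(\sigma)-\sigma\gamma\bigr]+\sigma\bigl[\gamma-r\phi_r\bigr]\Bigr)
\]
are nonnegative, and they vanish a.e. It follows that $r\phi_r=\gamma=\overline\gamma(\sigma(r))$, so $\phi=\overline g$. It also follows that $G$ is a rotation. Its first row is $(1,0)$, so $\partial_3w=1$ and $w=x_3$.
\end{proof}

The rotation of the outer wall may be prescribed instead of the load.

\begin{corollary}\label{hard}
Let $W$ be finite with $W(\gamma)>W(0)$ for $\gamma>0$, and let $\psi>0$. Among the maps in $\mathcal A_2$ with $\phi=\psi$ for $r=b$, the stored energy has exactly one minimizer, and it is an azimuthal shear. Under \emph{(H)} the same holds in $\mathcal A_3$.
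\end{corollary}

\begin{proof}
Since $W(\overline\gamma(s))\le W(0)+s\overline\gamma(s)$, lower semicontinuity gives $\overline\gamma(s)\to0$ as $s\to0$. Since $W$ is finite, $\overline\gamma(s)\to\infty$ as $s\to\infty$. The monotone function $\overline\gamma$ has at most countably many jumps, so $\overline g(b)$ is continuous in $c$ by dominated convergence. Choose $c$ with $\overline g(b)=\psi$. The load term is constant on the class considered, and Theorem \ref{main} applies.
\end{proof}

\section{Comparison with \cite[Prop.~4]{VZ} and related results}

Let $\alpha,\mu,\nu>0$ with $2\mu<\nu\alpha^2$. The energy studied in \cite{GO,VZ} is
\[
\widehat W(\gamma):=\tfrac12\mu\gamma^2+\tfrac12\nu\bigl(\tfrac12\gamma^2-\alpha\gamma\bigr)^2\qquad(\gamma\in\mathbb R),
\]
and we now take $W$ to be its restriction to $[0,\infty)$. Following \cite{VZ}, put $\beta:=\alpha\mu-\sigma$, $\eta:=(\nu\alpha^2-2\mu)^3/(27\nu)$ and
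\begin{align*}
\widehat{\mathcal P}(v)&:=2\pi\int_a^b\bigl[\widehat W(rv)-\sigma rv\bigr]r\,dr,\\
\mathcal P^d(\zeta)&:=-\pi\int_a^b\Bigl(\frac{(\sigma+\alpha\zeta)^2}{\zeta+\mu}+\frac{\zeta^2}\nu\Bigr)r\,dr,
\end{align*}
for $v\in L^4(a,b)$ and $\zeta\in A_1:=\{\zeta\in L^2\mid\beta^2/(\zeta+\mu)\in L^1\}$.

We use the following pointwise facts from \cite[Th.~1, Prop.~2]{VZ}. Where $\beta\ne0$, the equation
\[
(2\zeta/\nu+\alpha^2)(\zeta+\mu)^2=\beta^2
\]
has exactly one root $\zeta_1>-\mu$. Where $0<\beta^2<\eta$ it has two further roots $\zeta_2>\zeta_3$. The numbers $\gamma_j:=\alpha-\beta/(\zeta_j+\mu)$ satisfy
\[
\widehat W'(\gamma_j)=\sigma,\qquad\widehat W''(\gamma_2)>0>\widehat W''(\gamma_3).
\]
Finally, $\gamma_1$ is the unique minimum point of $\widehat W(\gamma)-\sigma\gamma$ on $\mathbb R$. The minimum equals the maximum over $\zeta>-\mu$ of $-\frac12\bigl((\sigma+\alpha\zeta)^2/(\zeta+\mu)+\zeta^2/\nu\bigr)$, which is attained at $\zeta_1$.

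Since $\widehat W'\le0$ on $(-\infty,0]$, all the $\gamma_j$ are positive. Let $u_j:=ze^{ig_j(r)}$, where $rg_j'=\gamma_j$ and $g_j(a)=0$.

\begin{proposition}\label{GOprop}
\emph{(a)} For every $\tau_\theta>0$, $u_1$ is the unique minimizer of $\mathcal E_2$ on $\mathcal A_2$, and
\begin{equation}\label{dual}
\min_{\mathcal A_2}\mathcal E_2=\min_{L^4}\widehat{\mathcal P}=\max_{\zeta\in A_1,\ \zeta>-\mu}\mathcal P^d(\zeta)=\mathcal P^d(\zeta_1).
\end{equation}
If $\alpha\le\frac12$, then $(u_1,x_3)$ is the unique minimizer of $\mathcal E_3$ on $\mathcal A_3$.

\emph{(b)} Let $0<\beta^2<\eta$ on $[a,b]$. For the $W^{1,\infty}$ distance, $u_2$ is a strict local minimizer of $\mathcal E_2$ on $\mathcal A_2$. If $\alpha\le\frac12$, then $(u_2,x_3)$ is a strict local minimizer of $\mathcal E_3$ on $\mathcal A_3$.

\emph{(c)} Let $0<\beta^2<\eta$ on $[a,b]$. For the same distance, $u_3$ is neither a local minimizer nor a local maximizer of $\mathcal E_2$ on $\mathcal A_2$.
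\end{proposition}

\begin{proof}
(a) The function $\beta$ has at most one zero. So $\gamma_1=\overline\gamma\circ\sigma$ a.e., and $u_1=\overline u$. The functions $\zeta_1$ and $\beta^2/(\zeta_1+\mu)=(2\zeta_1/\nu+\alpha^2)(\zeta_1+\mu)$ are bounded, hence $\zeta_1\in A_1$. Integrating the pointwise facts above and applying Theorem \ref{main}(a), we obtain uniqueness and \eqref{dual}.

Next,
\[
2\Psi'(\gamma^2)=\mu+\tfrac12\nu(\gamma-\alpha)(\gamma-2\alpha)
\]
equals $\mu$ at $\gamma=2\alpha$ and increases afterwards. Also $\Psi(t)\ge\mu t/2$, with equality at $t=4\alpha^2$. Replacing $\Psi$ by $\mu t/2$ on $[0,4\alpha^2]$ therefore gives a convex $C^1$ minorant of $\Psi$ with positive derivative. If $\alpha\le\frac12$, it agrees with $\Psi$ on $[1,\infty)$. So (H) holds, and Theorem \ref{main}(b) applies.

(b) The set $\{\gamma\ge0\mid\widehat W''(\gamma)\ge0\}$ is the union of $I_-:=[0,\alpha-e]$ and $I_+:=[\alpha+e,\infty)$, where $e:=\sqrt{(\alpha^2-2\mu/\nu)/3}<\alpha$. By continuity, $\gamma_2([a,b])$ is a compact subset of the interior of one of them, say $I$. Let $W_I:=W$ on $I$ and $W_I:=\infty$ elsewhere. As $W$ is strictly convex on $I$, $\gamma_2(r)$ is the unique maximizer of $\sigma(r)\gamma-W_I(\gamma)$. By Theorem \ref{main}(a) for $W_I$, the map $u_2$ is the unique minimizer of $\mathcal E_2$ among the maps whose strain lies a.e.\ in $I$. These include a $W^{1,\infty}$ neighborhood of $u_2$.

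For $\alpha\le\frac12$ the same argument works with Theorem \ref{main}(b). If $I=I_+$, then $W_I$ inherits (H) from $W$. If $I=I_-$, redefine $W_I(1):=\sigma(a)+1$. This does not change the maximizers, and (H) then holds with $s_*$ large.

(c) Since $\widehat W''(\gamma_3)<0$, the second variation of \eqref{shear} at $g_3$ is negative. So $u_3$ is not a local minimizer.

The map $u_3$ is a smooth area-preserving diffeomorphism of $\overline\A$. Let $\Phi_\varepsilon$ be the flow of a smooth divergence-free field $X$ with compact support in $\A$. The maps $\Phi_\varepsilon\circ u_3$ belong to $\mathcal A_2$ and have the same load term. With $C:=(\nabla u_3\nabla u_3^T)\circ u_3^{-1}$, the second derivative of $\mathcal E_2(\Phi_\varepsilon\circ u_3)$ at $\varepsilon=0$ is
\begin{equation}\label{second}
\int_\A\Bigl(4\Psi''\,(C:\nabla X)^2+2\Psi'\operatorname{tr}(\nabla X\,C\,\nabla X^T)+2\Psi'\,C:\nabla\bigl((\nabla X)X\bigr)\Bigr).
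\end{equation}
Here $\Psi'$ and $\Psi''$ are evaluated at $\operatorname{tr}C-2=\gamma_3^2>0$, so $\Psi'=\sigma/(2\gamma_3)>0$.

Let $n$ be a unit eigenvector of $C(z_0)$ for some $z_0\in\A$. Take $X=N^{-2}\nabla^\perp\bigl(\varphi\sin(Nn\cdot z)\bigr)$ with $0\ne\varphi\in C_c^\infty(\A)$. Then $(\nabla X)X=O(1/N)$, so the integral of the last term in \eqref{second} tends to zero after integration by parts. As $N\to\infty$, \eqref{second} therefore tends to
\[
\int_\A\varphi^2\bigl[2\Psi''\,(n^\perp\cdot Cn)^2+\Psi'\,n\cdot Cn\bigr].
\]
This is positive if $\varphi$ is supported close enough to $z_0$. Hence $u_3$ is not a local maximizer.
\end{proof}

\emph{Discussion of \cite[Prop.~4]{VZ}.} The global assertion of that proposition consists of the last two equalities in \eqref{dual}, under the assumption that $\beta^2>\eta$ on $[a,b]$ or $0<\beta^2<\eta$ on $[a,b]$. This excludes the loads with $\tau_\theta<\alpha\mu<b^2\tau_\theta/a^2$, for which $\gamma_1$ jumps across a cylinder separating two phases. Such nonsmooth solutions appear already in \cite{Ab,GO}, and within the class of shears they are easy to include. The main gain is the passage to $\mathcal A_2$ and $\mathcal A_3$, with uniqueness.

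\medskip
\emph{Discussion of \cite[(53), (54)]{GO}.} These formulas claim that the second solution is a local minimizer and the third a local maximizer. Both claims were refuted in \cite{VZ} for the $W^{1,4}$ topology. Proposition \ref{GOprop} shows that the first is true for the $W^{1,\infty}$ topology, even without symmetry. The second fails in that topology too, once nonsymmetric perturbations are allowed.

\medskip
\emph{Discussion of work on twist maps.} Minimizers in the homotopy classes of an annulus were constructed by Post and Sivaloganathan \cite{PS}. Bevan and K\"abisch \cite{BK} raise the question of their symmetry for compressible energies, which we do not treat. In the incompressible case, Morris and Taheri \cite{MT} proved that shears minimize $\int|\nabla u|^2/|u|^2$ in their homotopy classes, and they discuss related functionals. Corollary \ref{hard}, with $\psi$ a multiple of $2\pi$, gives this conclusion for homogeneous isotropic materials. The use of \eqref{equi} goes back at least to \cite{MT}. It amounts to placing a pressure in the deformed configuration, as in \cite{GKLP}, where global minimality is proved for convex energies under a semiconvexity bound on that pressure. Bounds for the twist of an annulus in terms of distortion, of the kind implied by \eqref{n1}, are classical in quasiconformal theory; see \cite{GM}.

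\medskip
\emph{Discussion of} (H). The condition holds for every strictly increasing convex function of $I_1=|F|^2$ that is finite at $I_1=4$. This includes the neo-Hookean and Fung materials, and the Gent materials whose limiting value of $I_1$ exceeds $4$. For these, no pattern of Taylor--Couette type has less energy than the shear, however large the twist. Bifurcations to such patterns were studied in \cite{FF} for a compressible tube.

\section{Conclusions}
\begin{itemize}
\item In plane strain the optimal azimuthal shear is the unique global minimizer, for every load and every lower semicontinuous isotropic incompressible energy of superlinear growth.
\item Under (H) it is also the unique global minimizer among spatial deformations, for every load and every tube.
\item The dual functional of \cite{GO,VZ} gives the minimum of the full plane problem for all admissible parameters, and of the spatial problem for $\alpha\le\frac12$. We have not settled the spatial problem for $\alpha>\frac12$.
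\item For perturbations small in $W^{1,\infty}$, the second solution of \cite{GO} is a strict local minimizer of the plane problem and the third is not a local extremum.
\end{itemize}

\end{document}
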